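\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\HI}{HI}
\DeclareMathOperator{\EHVI}{EHVI}

\title{Optimal Compression of Pareto Fronts for the\\ Expected Hypervolume Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypervolume-based expected improvement algorithms score many candidate points against the same Pareto front approximation, and the cost of each score grows with the size of that front. This paper asks how far the front can be shrunk if the expected hypervolume improvement (EHVI) of every predictive distribution must be preserved up to an additive error $\eps$. We consider a fixed number $m\ge2$ of objectives, fronts in the unit cube, and the origin as reference point. A subset of the front then needs $\Theta(\eps^{-(m-1)})$ points in the worst case.

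We show that the square root of this number suffices if the points may be moved. Every front, without any smoothness or convexity assumption, can be replaced by a front of $O(\eps^{-(m-1)/2})$ points. The same front has error at most $q\eps$ for batches of $q$ candidates. It can be computed from $n$ points in time $O(n+\eps^{-(m-1)})$ on a real RAM with floor function. The order of the size bound is optimal for every front that has a smooth, strictly monotone patch. In the worst case it remains optimal if only two fixed Gaussian predictions, with equal variances and strictly ordered means, have to be scored.
\end{abstract}

\section{Introduction}

When the objectives of a multiobjective optimization problem are expensive to evaluate, a statistical model is often used to choose the next evaluation. The model assigns a predictive distribution to each candidate. The expected hypervolume improvement (EHVI) \cite{emmerichphd} measures how much the candidate is expected to add to the volume dominated by the current Pareto front approximation $P$. To maximize this criterion, one evaluates it many times for the same $P$.

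Hupkens, Emmerich and Deutz \cite{hupkens} gave exact algorithms for the EHVI, and observed that the work which depends on $P$ alone can be shared between candidates. The remaining work per candidate still grows with $|P|$. This suggests another use of the shared phase: replace $P$ by a smaller front $Q$ that gives nearly the same EHVI for \emph{all} candidates. Such a front can be passed to any existing implementation. How small can it be?

Let $m\ge 2$ be fixed, let $P\subset[0,1]^m$, let the reference point be the origin, and allow an additive error $\eps$. The usual way to shrink a front is to select some of its points, which requires $\Theta(\eps^{-(m-1)})$ points in the worst case. But $Q$ is used only inside the infill criterion, so its points need not be attainable. Our main result is that, with this freedom, the worst-case size is
\[
\Theta\bigl(\eps^{-(m-1)/2}\bigr).
\]
For two objectives and $\eps=10^{-4}$, for example, $50$ points suffice for every finite front, whereas a subset of the continuous linear front needs at least $4999$.

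The gain comes from cancellation. The new front lies partly above and partly below the old one, so that gained and lost volumes offset each other locally. For $m\geq3$ the difficulty is that the points cannot be adjusted independently, because moving one point can change the dominated region far away. We place one point on each of a family of parallel lines and determine all positions together, as the fixed point of a monotone difference scheme.

Section~\ref{prelim} fixes notation and states the problem, and Section~\ref{related} discusses earlier work. Section~\ref{twod} gives an elementary solution for two objectives. Section~\ref{higher} contains the general construction and its running time. Section~\ref{lower} proves the matching lower bounds, and Section~\ref{conclusion} lists limitations and open questions.

\section{Preliminaries}\label{prelim}

All $m\ge2$ objectives are maximized, and the reference point is the origin. Inequalities and rounding act on vectors componentwise. We write $\one=(1,\dots,1)$, $e_i$ for the unit vectors, and $\|\cdot\|$ for the supremum norm, in which all distances are measured. Constants in asymptotic notation may depend on $m$. Running times refer to a real RAM with floor function.

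The given \emph{front} is a non-empty compact set $P\subset[0,1]^m$. It is finite, with $n$ points, whenever running times are discussed. Dominated points in $P$ are allowed and have no effect. Other bounding boxes reduce to the unit cube by scaling, so $\eps$ is a fraction of the volume of the bounding box.

Let $\Dom(P)=\{x\in\R^m: x\le p\text{ for some }p\in P\}$. The \emph{hypervolume improvement} of a finite set $Y\subset\R^m$ is
\[
\HI(Y,P)=\Vol\bigl((0,\infty)^m\cap\Dom(Y)\setminus\Dom(P)\bigr),
\]
and we write $\HI(y,P)$ if $Y=\{y\}$. The EHVI is the expectation of this quantity for a random point or a random batch. We consider only distributions for which it is finite. For a point with independent normal coordinates, with means $\mu_i$ and standard deviations $\sigma_i>0$, Fubini's theorem gives
\begin{equation}\label{ehvi}
\EHVI_{\mu,\sigma}(P)=\int_{(0,\infty)^m\setminus\Dom(P)}g_{\mu,\sigma}(x)\,dx,
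\qquad
g_{\mu,\sigma}(x)=\prod_{i=1}^m\Phi\Bigl(\frac{\mu_i-x_i}{\sigma_i}\Bigr),
\end{equation}
where $\Phi$ is the standard normal distribution function.

\begin{definition}
A finite set $Q\subset\R^m$ is an \emph{$\eps$-substitute} for $P$ if
$|\HI(y,P)-\HI(y,Q)|\le\eps$ for all $y\in\R^m$.
\end{definition}

An $\eps$-substitute preserves the EHVI up to $\eps$ for every predictive distribution, including correlated and non-Gaussian ones. In particular, a candidate that is optimal for $Q$ is within $2\eps$ of optimal for $P$. Conversely, a set that preserves \eqref{ehvi} up to $\eps$ for all $\mu$ and $\sigma$ is an $\eps$-substitute, as one sees by letting $\sigma\to0$.

\begin{problem}
How many points does an $\eps$-substitute for a front $P\subset[0,1]^m$ need, and how can one of that size be computed?
\end{problem}

A relative error bound would allow no compression, because the zeros of $\HI(\cdot,P)$ in $(0,\infty)^m$ are exactly the dominated points.

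We will use the following identity. If $P,Q\subset[0,1]^m$ and $B_Y=\Dom(Y)\cap(0,1]^m$, then
\begin{equation}\label{diff}
\HI(Y,Q)-\HI(Y,P)=\Vol(B_Y\cap\Dom(P))-\Vol(B_Y\cap\Dom(Q)).
\end{equation}
We will also integrate along \emph{diagonals}, that is, lines parallel to $\one$. The map $(x,t)\mapsto x+t\one$ from $\{x_m=0\}\times\R$ to $\R^m$ preserves measure. A cube of side $\ell$ projects along the diagonals to a subset of $\{x_m=0\}$ of measure $m\ell^{m-1}$. Hence, for a measurable set $X\subset[0,\ell]^m$,
\begin{equation}\label{shadow}
\Vol(X)\le m\ell^{m-1}h
\quad\text{if every set $\{t:x+t\one\in X\}$ has measure at most $h$.}
\end{equation}

\section{Related Work}\label{related}

The running times of \cite{hupkens} have been improved to $O(n\log n)$ for two and three objectives, and box decomposition algorithms exist for every $m$; see Yang et al.\ \cite{yang}. Deng et al.\ \cite{deng} showed that the EHVI of independent normal predictions is a hypervolume improvement in transformed coordinates; see also \cite{emmerich26}. Daulton et al.\ \cite{daulton} treat batches, and Rahat et al.\ \cite{rahat} approximate the integral by Gauss--Hermite quadrature. All of these methods can be applied to a substitute.

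The closest earlier work concerns small representations of fronts:
\begin{itemize}
\item The $\eps$-Pareto sets of Papadimitriou and Yannakakis \cite{py} and the archives of Laumanns et al.\ \cite{laumanns} select points by means of a grid. In our setting, divide $[0,1]^{m-1}$ into closed cells of side at most $\eps/m$, and keep a highest point of $P$ over each cell. The selected points dominate $\Dom(P)-(\eps/m)\one$. By \eqref{shadow} they form an $\eps$-substitute of size at most $\lceil m/\eps\rceil^{m-1}$, which we call the \emph{grid subset}. We know of no earlier general bound with a smaller exponent. Warnow \cite{warnow} studies such conversions from distance to volume systematically.
\item Hypervolume subset selection \cite{bce} maximizes the volume retained by a subset. That $N$ points can be forced to miss a volume of order $N^{-1/(m-1)}$ is known from lower bounds on hypervolume regret \cite{zhang}. We recover this fact in Section~\ref{lower} for comparison.
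\item Volumes inside axis-parallel boxes can be approximated by counting the points of a sample of size $O(\eps^{-1}\operatorname{polylog}(1/\eps))$; see Phillips \cite{phillips}. Such a sample is a quadrature rule spread through the dominated region, and cannot be used as a front. For $m\ge4$ it is smaller than our substitutes. Our optimality statements concern fronts, not arbitrary data structures.
\end{itemize}

Several of our tools come from other areas. Searching for front points on parallel lines is the idea of normal boundary intersection \cite{das}. Reconstructing a surface from local volumes is the idea of volume-of-fluid methods, for which second-order accuracy has been proved for smooth curves and piecewise linear reconstructions \cite{puckett}. Making a difference scheme monotone by adding artificial viscosity is the Lax--Friedrichs device, used for Hamilton--Jacobi equations by Crandall and Lions \cite{cl}. The link between monotonicity and non-expansiveness is due to Crandall and Tartar \cite{ct}. The exponent $(m-1)/2$ also occurs in Dudley's approximation of convex bodies by polytopes \cite{dudley}. There it comes from convexity and the free choice of facet directions, neither of which is available here.

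\section{Compressing a 2-D Front}\label{twod}

For two objectives it is enough to average the height of the front over suitable intervals.

\begin{theorem}\label{thm2d}
For every front $P\subset[0,1]^2$ of $n$ points and every integer $N\ge1$, there is a $\frac1{4N^2}$-substitute with at most $N$ points and the same hypervolume as $P$. It can be computed in time $O(n\log n+N)$.
\end{theorem}

\begin{proof}
For $x\in[0,1]$ let $f(x)=\max(\{0\}\cup\{p_2:p\in P,\ p_1\ge x\})$. Complete the graph of $f$ by vertical segments to a staircase from $(0,1)$ to $(1,0)$. Along it, $x-y$ increases strictly from $-1$ to $1$. Let $(x_j,y_j)$, $0\le j\le N$, be the point with $x_j-y_j=-1+2j/N$. The width and height of the box $[x_{j-1},x_j]\times[y_j,y_{j-1}]$ sum to $2/N$, so its area is at most $1/N^2$.

For each $j$ with $x_{j-1}<x_j$, let $\bar f_j$ be the mean of $f$ on $I_j=(x_{j-1},x_j)$, and put $(x_j,\bar f_j)$ into $Q$. This takes one sweep over the sorted front. The means are non-increasing, so $\Dom(Q)$ has height $\bar f_j$ over $I_j$. Thus the hypervolume is preserved.

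By \eqref{diff} it suffices to consider candidates $(s,t)\in(0,1]^2$. The error is the sum of the terms
\[
E_j=\int_{I_j\cap[0,s]}\bigl(\min(f(x),t)-\min(\bar f_j,t)\bigr)\,dx .
\]
A function $\xi$ with values in $[0,1]$ and mean $\theta$ satisfies $(\xi-\theta)_+\le(1-\theta)\xi$. So $(\xi-\theta)_+$ has mean at most $1/4$, and $(\theta-\xi)_+$ has the same mean. Rescaling to the $j$-th box gives $|E_j|\le1/(4N^2)$.

The term $E_j$ vanishes unless $s\in I_j$ or $y_j<t<y_{j-1}$. Each condition holds for at most one $j$. If only the first holds, then $E_j\ge0$, because $f$ is non-increasing. If only the second holds, then $E_j\le0$ by Jensen's inequality. So there are at most two non-zero terms, and if there are two they have opposite signs.
\end{proof}

In comparison, $N$ points on the line $x+y=1$ leave $N+1$ triangles uncovered, of total area at least $1/(2N+2)$. This gives the numbers quoted in the introduction.

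\section{Compressing a Higher-Dimensional Front}\label{higher}

The proof above relies on the linear order of a planar front. This section proves the general result by a different construction.

\begin{theorem}\label{main}
Let $m\ge2$, $0<\eps\le1$, and let $P\subset[0,1]^m$ be non-empty and compact. There is a set $Q\subset[0,1]^m$ with
\[
|Q|\le m\Bigl(\frac{8m^2}{\sqrt\eps}\Bigr)^{m-1}
\]
such that $|\HI(Y,P)-\HI(Y,Q)|\le|Y|\,\eps$ for every finite $Y\subset\R^m$. If $m$ is fixed and $|P|=n$, such a set can be computed deterministically in time $O(n+\eps^{-(m-1)})$.
\end{theorem}

Put $k=\lceil7m^2/\sqrt\eps\,\rceil$. In this section we scale the objective space by $k$, so that $P\subset[0,k]^m$ and the grid has unit spacing. We aim for $O(k^{m-1})$ points and a volume error of $O(k^{m-2})$.

\subsection{Decomposition into Diagonal Columns}

Following \cite{gk}, call a real function $F$ on $\R^m$ (or on $\Z^m$) \emph{topical} if it is non-decreasing in each coordinate and $F(x+t\one)=F(x)+t$ for all real (or integer) $t$. Such a function satisfies
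\begin{equation}\label{step}
0\le F(x+s)-F(x)\le\|s\|\qquad\text{for }s\ge0 .
\end{equation}
The front is described by the topical function
\[
W(x)=\min_{p\in P}\max_i\,(x_i-p_i),\qquad\text{for which}\quad\Dom(P)=\{W\le0\}.
\]

The new front will be described by a topical function $u$ on $\Z^m$. Its points are
\[
q_z=z-u(z)\one,\qquad z\in\Z^m .
\]
The point $q_z$ depends only on the class of $z$ in $\Gamma=\Z^m/\Z\one$, so there is one point on each lattice diagonal. The analogue of $W$ for these points is
\begin{equation}\label{defU}
U(x)=\inf_{z\in\Z^m}\Bigl(u(z)+\max_i\,(x_i-z_i)\Bigr).
\end{equation}
Topicality of $u$ makes this infimum local. For $s\in[0,1]^m$ let
\[
A(s)=\{\lceil s-t\one\rceil:0\le t<1\}\subset\{0,1\}^m .
\]

\begin{lemma}\label{local}
If $u$ is topical, then for $v\in\Z^m$ and $s\in[0,1]^m$,
\[
U(v+s)=\min_{a\in A(s)}\Bigl(u(v+a)+\max_i\,(s_i-a_i)\Bigr).
\]
The function $U$ is topical and equals $u$ on $\Z^m$. Inside $[0,k]^m$, the set $\{U\le0\}$ coincides with $\Dom(\{q_z:z\in\{0,\dots,k\}^m\})$.
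\end{lemma}

\begin{proof}
Let $x=v+s$. The term of $z$ in \eqref{defU} does not change if an integer multiple of $\one$ is added to $z$. So we may assume that $t=\max_i(x_i-z_i)$ lies in $[0,1)$. Then $z'=\lceil x-t\one\rceil$ lies in $v+A(s)$ and satisfies $z'\le z$ and $\max_i(x_i-z_i')\le t$. The term of $z'$ is therefore at most that of $z$, which proves the formula.

As a finite-valued infimum of topical functions, $U$ is topical. Since $A(0)=\{0\}$, it extends $u$. Finally, the term of $z$ is non-positive exactly if $x\le q_z$, and for $x\in[0,k]^m$ we can take $v\in\{0,\dots,k-1\}^m$.
\end{proof}

Let $K=[0,1)^{m-1}\times\{0\}$, with $(m-1)$-dimensional measure. The \emph{columns} $Z_v=v+K+\R\one$, $v\in\Gamma$, partition $\R^m$. Let $\zeta$ be the indicator function of $\{W\le0\}$ minus that of $\{U\le0\}$. A point $x+t\one$ lies in $\{W\le0\}$ exactly if $t\le-W(x)$, and likewise for $U$. Therefore
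\begin{equation}\label{column}
\int_{Z_v}\zeta=\int_K(U-W)(v+s)\,ds,\qquad
\int_{Z_v}|\zeta|=\int_K|U-W|(v+s)\,ds .
\end{equation}

\subsection{Balancing the Columns}

Define
\[
w(v)=\int_KW(v+s)\,ds,\qquad
Tu(v)=\int_K\min_{a\in A(s)}\Bigl(u(v+a)+\max_i\,(s_i-a_i)\Bigr)\,ds .
\]
The function $w$ is topical, and $Tu$ is defined for every $u:\Z^m\to\R$. For topical $u$, the net volume lost in the column $Z_v$ is $Tu(v)-w(v)$.

We do not try to make this loss zero. Instead we require it to equal a discrete Laplacian of $u$. This means that volume is only exchanged between neighboring columns, and it leads to an equation that has a topical solution.

For $a\in\{0,1\}^m$ let $\omega_a$ be the measure of $\{s\in K:a\in A(s)\}$. For $s\in K$, the set $A(s)$ consists of the indicator vectors of the sets $\{i:s_i>t\}$ with $0\le t<1$. It contains $0$, and for almost all $s$ it has exactly $m$ elements. Thus $\omega_0=1$ and $\sum_a\omega_a=m$. Put
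\[
Lu(v)=\sum_a\omega_a\bigl(u(v+a)+u(v-a)-2u(v)\bigr).
\]
For topical $u$, \eqref{step} and Lemma~\ref{local} give
\begin{equation}\label{bounds}
|Lu|\le m-1,\qquad 0\le Tu-u\le1 .
\end{equation}

\begin{lemma}\label{fixed}
For every topical $w$ on $\Z^m$ there is a unique topical $u$ with
\begin{equation}\label{balance}
Tu-w=Lu .
\end{equation}
It satisfies $-(m-1)\le w-u\le m$. The solutions $u,u'$ for $w,w'$ satisfy $\|u-u'\|\le\|w-w'\|$. The iterates
\[
u_0=w,\qquad u_{j+1}=G(w,u_j),\qquad\text{where}\quad G(w,u)=u+\frac{w+Lu-Tu}{2m},
\]
are topical, and $\|u_j-u\|\le m\,e^{-j/(2m)}$.
\end{lemma}

\begin{proof}
By the definition of the weights,
\begin{align*}
2m\,G(w,u)(v)={}&w(v)+\sum_a\omega_a\,u(v-a)\\
&+\int_K\Bigl[\sum_{a\in A(s)}u(v+a)-\min_{a\in A(s)}\bigl(u(v+a)+\max_i(s_i-a_i)\bigr)\Bigr]ds .
\end{align*}
If one value $u(v+a)$ with $a\in A(s)$ is raised by $c\ge0$, the sum in the bracket rises by $c$ and the minimum by at most $c$. So $G$ is order preserving in both arguments, on arbitrary functions. It also commutes with translations of $\Z^m$, and for constants $c,c'$,
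\[
G(w+c,u+c')=G(w,u)+\frac{c+(2m-1)c'}{2m}.
\]
These properties have two consequences. First,
\begin{equation}\label{contract}
\|G(w,u)-G(w',u')\|\le\frac{\|w-w'\|+(2m-1)\|u-u'\|}{2m}.
\end{equation}
Second, $G(w,u)$ is topical if $w$ and $u$ are. Indeed, translating both by $e_i$ does not decrease them, and so does not decrease $G(w,u)$. Translating both by $\one$ adds $1$ to them, and so adds $1$ to $G(w,u)$.

The topical functions at finite distance from $w$ form a complete metric space. By \eqref{bounds}, $\|G(w,w)-w\|\le1/2$. So $G(w,\cdot)$ is a contraction of this space with ratio $1-1/(2m)$. Its fixed point solves \eqref{balance}. Every topical solution satisfies $w-u=(Tu-u)-Lu\in[-(m-1),m]$, so it lies in this space and is the fixed point. The two remaining estimates follow from \eqref{contract}.
\end{proof}

From now on $u$ is the solution for the function $w$ that belongs to $P$. By \eqref{column} and \eqref{balance},
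\begin{equation}\label{net}
\int_{Z_v}\zeta=Lu(v)\qquad\text{for all }v\in\Gamma .
\end{equation}

\subsection{Bounding the Error}

A \emph{comparison} is a condition of the form $x_i\le t$. The next lemma bounds the error in any region that is described by few comparisons. Inside the region, the terms \eqref{net} telescope. Its boundary needs more care: the front may run along a hyperplane $x_i=t$, in which case the number of columns affected is of order $k^{m-1}$. We show that the error in such a column is controlled by the local variation of $x_i$ on the two fronts, and this variation telescopes as well.

\begin{lemma}\label{error}
Let $B\subset[0,k]^m$ be a set whose indicator function on $\R^m$ is determined by the outcomes of $J$ comparisons. Then
\[
\Bigl|\int_B\zeta\Bigr|\le17\,m^3J\,(k+2m+4)^{m-2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the two fronts are close.} For $s\in K$, both $W(v+s)$ and $w(v)$ lie in $[W(v),W(v)+1]$. With Lemma~\ref{fixed} and \eqref{step} this gives
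\begin{equation}\label{close}
|W(v)-u(v)|\le m,\qquad W(v+s)-u(v)\in[-m,m+1],\qquad U(v+s)-u(v)\in[0,1].
\end{equation}
If $\zeta(v+s+\theta\one)\ne0$, then $-\theta$ lies between $U(v+s)$ and $W(v+s)$, so $\theta+u(v)\in[-m-1,m]$. Hence every point of $Z_v$ with $\zeta\ne0$ is within distance $\rho=m+1$ of $q_v$.

Call $v\in\Gamma$ \emph{near} if the closed ball of radius $\rho$ around $q_v$ meets $B$. There are finitely many near classes. Let $\chi(v)=1$ if $q_v\in B$, and $\chi(v)=0$ otherwise. By \eqref{net}, $\int_B\zeta=S_1+S_2$, where
\[
S_1=\sum_{v\in\Gamma}\chi(v)\,Lu(v),\qquad
S_2=\sum_{v\in\Gamma}\int_{Z_v}\bigl(1_B-\chi(v)\bigr)\zeta .
\]

\emph{Step 2: lines in $\Gamma$.} Fix a coordinate $i$. An \emph{$i$-line} is a set $\{v+je_i:j\in\Z\}\subset\Gamma$. If $v$ is near, then its representative $\lfloor q_v\rfloor$ lies in a fixed lattice cube with $n_0=k+2\rho+1$ values per coordinate. The $i$-line of $v$ is determined by the $m-1$ coordinates other than $i$, up to a common integer shift. So the number of $i$-lines that contain a near class is at most
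\[
n_0^{m-1}-(n_0-1)^{m-1}\le M:=m\,(k+2m+4)^{m-2}.
\]

Define $\alpha(x)=x_i-U(x)$ and $\beta(x)=x_i-W(x)$. These are the $i$-th coordinates of the points where the diagonal through $x$ meets the two fronts. In particular, $\alpha(v)$ is the $i$-th coordinate of $q_v$. Both functions are constant on diagonals and non-increasing in $x_j$ for $j\ne i$. Along an $i$-line they are non-decreasing, with steps of size at most $1$.

Let $s\in[0,1]^m\cup[-1,0]^m$. The vector $s-s_i\one$ has $i$-th coordinate $0$ and lies between $e_i-\one$ and $\one-e_i$. It follows that
\begin{equation}\label{sandwich}
\alpha(v-e_i)\le\alpha(v+s)\le\alpha(v+e_i),
\end{equation}
and the same holds for $\beta$. We write $\Delta\alpha(v)=\alpha(v+e_i)-\alpha(v-e_i)\geq0$, and define $\Delta\beta$ likewise.

\emph{Step 3: the sum $S_1$.} The increment $d_a(v)=u(v+a)-u(v)\in[0,1]$ is a function on $\Gamma$, and $Lu(v)=\sum_a\omega_a(d_a(v)-d_a(v-a))$. Summation by parts gives
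\[
S_1=\sum_{a\ne0}\omega_a\sum_{v\in\Gamma}d_a(v)\bigl(\chi(v)-\chi(v+a)\bigr).
\]
Suppose $\chi(v)\ne\chi(v+a)$. Then $v$ is near, because $\|q_{v+a}-q_v\|=\|a-d_a(v)\one\|\le1$. Moreover, one of the $J$ comparisons, say $x_i\le t$, has different outcomes at $q_v$ and $q_{v+a}$. By \eqref{sandwich} for this $i$,
\[
\alpha(v-e_i)\le t<\alpha(v+e_i).
\]
This holds for at most two classes on each $i$-line. Hence $|S_1|\le2(m-1)JM$.

\emph{Step 4: the sum $S_2$.} By Step 1, the term of $v$ vanishes if $1_B$ is constant on the ball of radius $\rho$ around $q_v$. Otherwise $v$ is near, and $|\alpha(v)-t|\le\rho$ for one of the comparisons $x_i\le t$. We charge the term to this comparison. Its absolute value is at most $\int_{Z_v}|\zeta|$.

On $v+K$, the function $U-W=\beta-\alpha$ has mean $Lu(v)$. By \eqref{sandwich}, its oscillation there is at most $\Delta\alpha(v)+\Delta\beta(v)$. Since $L$ annihilates linear functions, $Lu=-L\alpha$, and \eqref{sandwich} gives $|Lu(v)|\le2(m-1)\Delta\alpha(v)$. By \eqref{column},
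\[
\int_{Z_v}|\zeta|\le(2m-1)\Delta\alpha(v)+\Delta\beta(v).
\]
On a given $i$-line, let $v'$ and $v''$ be the first and the last class charged to this comparison. Then $\alpha(v'')-\alpha(v')\le2\rho$, and $\beta(v'')-\beta(v')\le2\rho+2m$ by \eqref{close}. Summing over all classes of the line from $v'$ to $v''$,
\[
\sum\Delta\alpha(v)=\alpha(v''+e_i)+\alpha(v'')-\alpha(v')-\alpha(v'-e_i)\le4\rho+2=4m+6 .
\]
In the same way, $\sum\Delta\beta(v)\le8m+6$. Therefore
\[
|S_1|+|S_2|\le\bigl[2(m-1)+(2m-1)(4m+6)+8m+6\bigr]JM=(8m^2+18m-2)JM,
\]
which is at most $17m^2JM$.
\end{proof}

\begin{proof}[Proof of the existence statement in Theorem~\ref{main}]
Take the points $q_z$ with $z\in\{0,\dots,k\}^m$. Their number is
\[
(k+1)^m-k^m\le m(k+1)^{m-1}\le m\bigl(8m^2/\sqrt\eps\bigr)^{m-1}.
\]
Discard those with a non-positive coordinate, and lower every coordinate that exceeds $k$ to $k$. By Lemma~\ref{local}, the part of $(0,k]^m$ dominated by the resulting points is $\{U\le0\}\cap(0,k]^m$. Dividing the points by $k$ gives $Q$.

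Let $Y$ be non-empty. The set $kB_Y$ is determined by the comparisons $x_i\le0$ and $x_i\le k\min(y_i,1)$, $y\in Y$. There are at most $2m|Y|$ of them. By \eqref{diff} and Lemma~\ref{error}, the error in the original scale is at most
\begin{equation}\label{final}
\frac{34\,m^4|Y|}{k^2}\Bigl(1+\frac{2m+4}{k}\Bigr)^{m-2}
\le\frac{34\,e^{2/7}m^4|Y|}{k^2}\le\frac{46}{49}\,|Y|\,\eps .
\end{equation}
Here we used $(2m+4)(m-2)\le2m^2\le2k/7$ and $k^2\ge49m^4/\eps$.
\end{proof}

\subsection{Complexity and Algorithm Details}

We now prove the running time in Theorem~\ref{main}. Let $m$ be fixed and $|P|=n$. The algorithm has three stages.
\begin{enumerate}
\item Round the points of $P$ down to the fine grid $\frac1k\Z^m$, and let $W'$ be the function $W$ of the rounded set.
\item Let $w'(v)$ be the average of $W'(v+s)$ over the $k^{m-1}$ points $s\in K\cap\frac1k\Z^m$.
\item Perform $R=\lceil2m\ln(mk)\rceil$ iterations of Lemma~\ref{fixed} with $w'$ in place of $w$. Build $Q$ as above from the result $\tilde u$.
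\end{enumerate}

\emph{Accuracy.} Rounding the points down raises $W$ by an amount in $[0,1/k]$. Rounding $s$ down lowers $W'(v+s)$ by an amount in $[0,1/k]$. So $\|w'-w\|\le1/k$. The function $w'$ is topical. By Lemma~\ref{fixed}, $\tilde u$ is topical and $\|\tilde u-u\|\le2/k$. The corresponding functions \eqref{defU} then also differ by at most $2/k$. By \eqref{shadow}, the dominated regions differ inside the cube by a volume of at most $2mk^{m-2}$. In the original scale this is $2m/k^2\le3\eps/49$, which fits into the margin left by \eqref{final}.

\emph{Time for the iteration.} A topical function is determined by its values on $\{x_m=0\}$, and only these are stored. We need $\tilde u$ for $\|v\|\le k$. An iteration reads values at distance at most $1$ in this hyperplane, because $a_m=0$ for all $a\in A(s)$, $s\in K$. So $w'$ is needed only for $\|v\|\le k+R=O(k)$. A value of $T$ is the integral of a piecewise linear function with a bounded number of polyhedral pieces, and takes constant time. Stage 3 therefore takes time $O(k^{m-1}\log k)$.

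\emph{Time for the averages.} We need $W'$ at the $O(k^{2(m-1)})$ fine grid points with $x_m=0$ and $\|x\|\le k+R+1$. Form a directed graph on these points. For each $\delta\in\{-1,0,1\}^{m-1}\times\{0\}$, it has an edge from $x$ to $x+\delta/k$ of length $\max_i\delta_i/k\in\{0,1/k\}$. The distance from $x'$ to $x$ is $\max_i(x_i-x_i')$. It is at least this by subadditivity of the maximum, and equality is attained by moving all coordinates towards their targets simultaneously.

For a rounded point $p$, the point $\hat p=p-p_m\one$ is a vertex, and
\[
\max_i\,(x_i-p_i)=-p_m+\max_i\,(x_i-\hat p_i).
\]
So $W'$ is the solution of a shortest path problem with sources $\hat p$ and initial labels $-p_m$. All labels are multiples of $1/k$ of size $O(k)$. Dijkstra's algorithm with $O(k^2)$ buckets solves this problem in time $O(n+k^{2(m-1)})=O(n+\eps^{-(m-1)})$. The same bound covers the averaging, and also the removal of dominated points from $Q$ by pairwise comparison. This completes the proof of Theorem~\ref{main}.

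After this preparation, the cost per candidate does not depend on $n$. For $m=3$, the algorithm in \cite{yang} takes time $O(\eps^{-1}\log(1/\eps))$ on $Q$, compared with $O(\eps^{-2}\log(1/\eps))$ on the grid subset.

\section{Lower Bounds}\label{lower}

One might hope to cancel errors to a still higher order, at least for predictions of fixed variance, where the weight in \eqref{ehvi} is analytic. This is not possible. The gained volume lies on one side of the old front and the lost volume on the other. A weight that changes sign across the front therefore sees no cancellation.

\subsection{The Distance between a Finite Front and a Smooth Surface}

\begin{lemma}\label{loss}
Let $\Omega$ be an open axis-parallel cube with center $x^0$. Let $F$ be continuously differentiable with positive partial derivatives on the closure of $\Omega$, and let $F(x^0)=0$. There is a $c>0$ such that, for every integer $N\ge1$ and every $Q\subset\R^m$ with $|Q|\le N$, the set $X=\Omega\cap(\{F\le0\}\mathbin{\triangle}\Dom(Q))$ satisfies
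\[
\Vol(X)\ge cN^{-1/(m-1)},\qquad\int_X|F|\ge cN^{-2/(m-1)} .
\]
\end{lemma}

\begin{proof}
Multiply $F$ by a constant so that $1\le\partial_iF\le b$ for all $i$, and put $\kappa=mb\ge2$. Let $\Omega$ have radius $2r$, and put $\delta=\frac{r}{8\kappa^3}N^{-1/(m-1)}$. Then $4\kappa\delta<r$.

Vary the first $m-1$ coordinates of $x^0$ by at most $r/(2\kappa)$, on a grid of spacing $4\kappa^2\delta$. This gives at least $(r/(4\kappa^3\delta))^{m-1}\ge2N$ points, at which $|F|\le r/2$. By changing its last coordinate by at most $r$, move each point to the level $F=-2\kappa\delta$. Call the results \emph{test points}. We consider two kinds of test points $a$.
\begin{itemize}
\item If $a\notin\Dom(Q)$, then the cube $a+[0,\delta]^m$ is disjoint from $\Dom(Q)$, and $F\le-\kappa\delta$ on it.
\item Suppose that some $q\in Q$ dominates both $a$ and another test point $a'$. Then $a_i'-a_i\ge4\kappa\delta$ for some $i$. Otherwise, since $\|a'-a\|\ge4\kappa^2\delta$, some coordinate of $a'-a$ would be at most $-4\kappa^2\delta$, giving
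\[
F(a')-F(a)\le(m-1)b\cdot4\kappa\delta-4\kappa^2\delta<0 .
\]
So the cube $a+4\kappa\delta e_i-[0,\delta]^m$ is dominated by $q$, and $F\ge\kappa\delta$ on it.
\end{itemize}
In both cases the cube lies in $X$ and within distance $4\kappa\delta$ of $a$. Test points are at least $8\kappa\delta$ apart, so their cubes have disjoint interiors.

A test point of neither kind is the only test point dominated by some point of $Q$. There are at most $N$ of these. Hence $X$ contains at least $N$ of the cubes, which gives $\Vol(X)\ge N\delta^m$ and $\int_X|F|\ge N\delta^{m+1}$.
\end{proof}

\subsection{Fronts with a Smooth Patch}

We say that $P$ has a \emph{smooth, strictly monotone patch} if $\Dom(P)$ coincides with $\{F\le0\}$ in a neighborhood of some $x^0\in(0,1)^m$, where $F$ is $C^\infty$, has positive partial derivatives, and vanishes at $x^0$. The linear and the spherical front, from which the test sets in \cite{hupkens} are drawn, are examples.

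\begin{theorem}\label{smooth}
Let $P$ have a smooth, strictly monotone patch. There is a $c>0$, depending on $P$, such that for all sufficiently small $\eps$ every $\eps$-substitute $Q$ has at least $c\,\eps^{-(m-1)/2}$ points. If $\Dom(Q)\subset\Dom(P)$ or $\Dom(Q)\supset\Dom(P)$, then it has at least $c\,\eps^{-(m-1)}$ points.
\end{theorem}

\begin{proof}
For small $\eps$ the set $Q$ is non-empty, since $P$ has positive hypervolume. Let $\psi\ge0$ be smooth, equal to $1$ on a cube $\Omega$ around $x^0$, and compactly supported in the part of the given neighborhood that lies in $(0,1)^m$. Put $h=(-1)^m\partial_1\cdots\partial_m(\psi F)$, so that $\psi(x)F(x)=\int_{y\ge x}h(y)\,dy$. By Fubini's theorem,
\[
\int_{(0,\infty)^m}\psi F\,\bigl(1_{\Dom(Q)}-1_{\Dom(P)}\bigr)
=\int h(y)\bigl(\HI(y,P)-\HI(y,Q)\bigr)\,dy\le\eps\int|h| .
\]
The integrand on the left is non-negative, and it equals $|F|$ on the set $X$ of Lemma~\ref{loss}. Hence $|Q|^{-2/(m-1)}=O(\eps)$.

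If one dominated region contains the other, then $\Vol(X)\le|\HI(\one,P)-\HI(\one,Q)|\le\eps$. Lemma~\ref{loss} then gives $|Q|^{-1/(m-1)}=O(\eps)$.
\end{proof}

The worst-case bounds also hold for finite fronts. An $\eps$-substitute for the grid subset of $P$ is a $2\eps$-substitute for $P$, and a subset of the grid subset is a subset of $P$. So for finite fronts the worst-case size is $\Theta(\eps^{-(m-1)/2})$ for general substitutes and $\Theta(\eps^{-(m-1)})$ for subsets.

\subsection{Two Gaussian Predictions}

The EHVI of one Gaussian prediction can be reproduced exactly by a single point. Indeed, $\EHVI_{\mu,\sigma}(\{t\one\})$ is continuous in $t$, is at least $\EHVI_{\mu,\sigma}(P)$ at $t=0$, and is at most this value at $t=1$. Two predictions, however, can require as many points as all predictions together, up to a constant factor. The proof follows that of the Neyman--Pearson lemma.

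\begin{theorem}\label{two}
Fix $\sigma\in(0,\infty)^m$ and $\mu,\mu'\in\R^m$ with $\mu_i<\mu_i'$ for all $i$. There is a $c>0$ such that for all sufficiently small $\eps$ there is a finite front $P\subset[0,1]^m$ with the following property. Every finite $Q\subset\R^m$ with
\[
|\EHVI_{\mu,\sigma}(P)-\EHVI_{\mu,\sigma}(Q)|\le\eps
\quad\text{and}\quad
|\EHVI_{\mu',\sigma}(P)-\EHVI_{\mu',\sigma}(Q)|\le\eps
\]
has at least $c\,\eps^{-(m-1)/2}$ points.
\end{theorem}

\begin{proof}
Let $H=\log(g_{\mu',\sigma}/g_{\mu,\sigma})$. Since $\log\Phi$ is strictly concave, all partial derivatives of $H$ are positive. In particular $H(0)<H(e_i)$ for all $i$, so there is a $t\in(0,1)$ with $H(t\one)<\min_iH(e_i)$. Put
\[
F=H-H(t\one),\qquad\lambda=e^{H(t\one)},\qquad D=\{x\ge0:F(x)\le0\}.
\]
Then $D$ is a compact subset of $[0,1]^m$, and it coincides with $\Dom(D)$ on the non-negative orthant. The function
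\[
\gamma=g_{\mu',\sigma}-\lambda g_{\mu,\sigma}=\lambda g_{\mu,\sigma}\,(e^F-1)
\]
has the sign of $F$. On a small cube $\Omega\subset(0,1)^m$ around $t\one$, $|\gamma|$ is at least a positive constant times $|F|$.

Write $E=\EHVI_{\mu',\sigma}-\lambda\EHVI_{\mu,\sigma}$ and $N=\max(|Q|,1)$. By \eqref{ehvi} and Lemma~\ref{loss},
\[
E(D)-E(Q)=\int_{(0,\infty)^m\cap(D\mathbin{\triangle}\Dom(Q))}|\gamma|\ \ge\ c'N^{-2/(m-1)}
\]
for a constant $c'>0$. Let $P$ be the grid subset of $D$, which is a finite $\eps$-substitute for $D$. If $Q$ satisfies the hypothesis, then $E(D)-E(Q)\le2(1+\lambda)\eps$. This gives the bound for $N$. For small $\eps$ it forces $N>1$, so that $N=|Q|$.
\end{proof}

\section{Conclusion and Future Work}\label{conclusion}

For a fixed number $m\geq2$ of objectives and fronts in the unit cube, $\Theta(\eps^{-(m-1)/2})$ points are sufficient, and in the worst case necessary, to preserve the EHVI of all predictive distributions up to an additive error $\eps$. This halves the exponent that subset selection can achieve. On fronts with a smooth, strictly monotone patch, the saving requires the new front to cross the old one. Restricting the predictions to Gaussians of a fixed variance does not lower the worst-case exponent.

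The results are theoretical, and we report no experiments. The constant for two objectives is small. The constant in Theorem~\ref{main} is large and was not optimized, so for $m\ge3$ the proved bound improves on the grid subset only for small $\eps$. It would be useful to measure the actual error of the construction on coarse grids.

Two questions remain open. The preparation time is linear in $n$ but quadratic in the size bound, and it may be possible to make it nearly linear in both. For batches of $q$ candidates, Theorem~\ref{main} achieves error $\eps$ with $O((q/\eps)^{(m-1)/2})$ points, and we have not determined the best dependence on $q$.

\end{document}
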